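\documentclass[a4paper,reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\LL}{\mathcal L}
\newcommand{\HH}{\mathcal H}
\newcommand{\A}{\mathfrak A}
\newcommand{\fa}{{\mathfrak a}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\inn}{\twoheadrightarrow}
\newcommand{\upi}{\underline\pi}
\newcommand{\unu}{\underline\nu}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

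\title[A short proof of the decomposition theorem for convex costs]{A short proof of the decomposition theorem for optimal transportation with convex cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bardelloni and Bianchini showed that an optimal plan for a convex cost $c(y-x)$, with absolutely continuous first marginal, splits along a partition of $\R^d$ into relatively open sets parallel to faces of $c$. These sets carry absolutely continuous conditional measures and are essentially cyclically connected. We give a short self-contained proof. A single volume comparison shows both that the sets cover almost every point and that the disintegration is regular, and cyclical connectedness follows from the equality case of Hall's inequality.

The original proof treats superlinear costs and compactly supported marginals. Ours needs only that the second marginal has compact support. An example shows that this assumption cannot be dropped. Without it, for superlinear costs, we obtain every conclusion except relative openness.
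\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $c:\R^d\to[0,\infty)$ be convex, and let $\mu,\nu$ be probability measures on $\R^d$ with $\mu\ll\LL^d$. We study the minimizers of
\begin{equation}\label{E_problem}
\int c(y-x)\,\pi(dx\,dy),\qquad \pi\in\Pi(\mu,\nu),
\end{equation}
where $\Pi(\mu,\nu)$ denotes the plans with marginals $\mu$ and $\nu$. The minimum is always assumed finite.

Sudakov \cite{Sud} proposed to solve the Monge problem for a norm by cutting $\R^d$ into affine pieces on which the cost is affine. The delicate point is that Lebesgue measure may have singular conditional measures on such pieces, even on disjoint segments \cite{AKP}. His program was completed by Caravenna \cite{Car} for strictly convex norms and by Bianchini and Daneri \cite{BD} for all norms. For other convex costs a strategy was proposed in \cite{CDS}, and the general decomposition theorem is due to Bardelloni and Bianchini \cite{BB}. Their proof, the only one we know of, builds on the main regularity theorems of the memoir \cite{BD} and on the theory of minimal equivalence relations of \cite{BCar}. The purpose of this paper is to give a short proof which uses neither.

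The statement requires some terminology. A \emph{Borel partition} is the family of nonempty fibers $S_\fa=f^{-1}(\fa)$ of a Borel map $f$ from a Borel subset of $\R^d$ to a standard Borel space $\A$. Suppose that it covers $\LL^d$-almost every point. Put $m=f_\sharp\mu$, and disintegrate $\mu=\int\mu_\fa\,m(d\fa)$ and each plan $\pi=\int\pi_\fa\,m(d\fa)$ with respect to $f(x)$. Given a plan $\upi$, let $\unu_\fa$ be the second marginal of $\upi_\fa$, and set
\[
\Pi(\mu,\{\unu_\fa\}):=\big\{\pi\in\Pi(\mu,\nu):\ \pi_\fa\in\Pi(\mu_\fa,\unu_\fa)\text{ for $m$-a.e. }\fa\big\}.
\]

A set is \emph{locally affine} if it is relatively open in its affine hull. The partition is \emph{Lebesgue regular} if, for a probability measure $\rho$ equivalent to $\LL^d$, almost every conditional measure satisfies $\rho_\fa\ll\HH^h\llcorner S_\fa$, where $h=\dim\aff S_\fa$.

A \emph{carriage} of $\pi$ is a set $\Gamma$ of full $\pi$-measure. Let $\ind_O$ be the function equal to $0$ on $O$ and to $+\infty$ elsewhere. Given $\Gamma$, a set $S$ is \emph{$\ind_O$-cyclically connected} if any two of its points occur among the $x_i$ in some cycle
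\[
(x_i,y_i)\in\Gamma,\qquad x_i\in S,\qquad y_i-x_{i+1}\in O\qquad(i\in\mathbb Z/k\mathbb Z).
\]

\begin{theorem}\label{T_main}
Assume that $\nu$ has compact support, and let $\upi$ be optimal for \eqref{E_problem}. There are a Borel partition $\{S_\fa\}$, sets $O_\fa\subset\R^d$ and integers $h=h(\fa)\in\{0,\dots,d\}$ such that:
\begin{enumerate}
\item $S_\fa$ is locally affine and has dimension $h$;
\item $O_\fa$ is the projection on $\R^d$ of a proper $h$-dimensional extremal face of $\epi c$, it has dimension $h$, and $\aff O_\fa$ is parallel to $\aff S_\fa$;
\item the sets $S_\fa$ cover $\LL^d$-almost all of $\R^d$;
\item $\{S_\fa\}$ is Lebesgue regular;
\item a plan $\pi\in\Pi(\mu,\{\unu_\fa\})$ is optimal if and only if
\[
\int\bigg[\int\ind_{O_\fa}(y-x)\,\pi_\fa(dx\,dy)\bigg]m(d\fa)<\infty;
\]
\item if $\Gamma$ is a carriage of a plan in $\Pi(\mu,\{\unu_\fa\})$, then for some $\mu$-null set $N$ all the sets $S_\fa\setminus N$ are $\ind_{O_\fa}$-cyclically connected.
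\end{enumerate}
\end{theorem}

These are the six conclusions of \cite[Theorem 1.1]{BB} (we use the numbering of the arXiv version). That theorem is proved for superlinear $c$ and compactly supported $\mu$ and $\nu$, a case contained in Theorem \ref{T_main}. It is stated, however, for arbitrary supports, and a reduction is sketched in \cite[Remark 1.3]{BB}. \emph{In that generality the statement is false}: in Example \ref{Ex_counter}, no partition satisfies (1), (2), (3) and (5). Only the openness in (1) has to be given up.

\begin{theorem}\label{T_general}
Let $c$ be superlinear, $\nu$ arbitrary and $\upi$ optimal. There is a countable partition of $\R^d$ into Borel sets $E_k$ such that Theorem \ref{T_main} holds with \textup{(1)} replaced by:
\begin{enumerate}
\item[(1$'$)] $S_\fa$ is the intersection of some $E_k$ with a locally affine set of dimension $h$, and $\HH^h(S_\fa)>0$.
\end{enumerate}
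\end{theorem}

\subsection{Description of the approach}

We keep the outline of \cite{BB,BD}. A potential, extended in time by the Hopf--Lax formula, gives a first partition. On each piece, the sets that can be reached along chains define a new potential through a ternary expansion, and the construction is repeated at most $d$ times. The two main steps are proved differently.

\emph{Regularity.} Points (3) and (4) both follow from one property: every set of positive Lebesgue measure meets some $S_\fa$ in positive $\HH^h$-measure. This property passes immediately to successive refinements. To prove it, suppose that a compact set $K$ is null in every piece. We place $K$ at time $-\varepsilon$ and move it to time $0$ along optimal rays directed into the relative interiors of faces. The endpoints of the rays are taken from a generic sequence of transversal planes, and each point uses the first plane available to it. Genericity makes the image miss $K$, and the rule of the first plane prevents overlaps. So a fixed fraction of the volume of $K$ lands outside $K$ at distance of order $\varepsilon$, which forces $K$ to be null. This argument (Proposition \ref{P_thick}) serves for $c$ and for the costs $\ind_O$ alike. It replaces the sheaf sets and fibrations, the analysis of forward, backward and residual sets, and the space-time disintegration theorems that \cite{BB} takes from \cite{BD}.

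\emph{Indecomposability.} On a piece with face $O$ the marginals satisfy Hall's inequality $\unu_\fa(Y)\le\mu_\fa(Y-O)$. The sets giving equality depend only on the marginals. Hence a potential built once, from the support of $\upi_\fa$, works for every plan and every carriage (Proposition \ref{P_refine}). We need no minimization over equivalence relations, no uniqueness theorem for linear preorders, and no rectifiability or SBV estimates.

Several other ingredients have known sources. Lemma \ref{L_area} is a version of the area estimate by finitely many targets of \cite{BG,Car}; see also \cite{CH}. Slicing faces by transversal planes comes from \cite{CD,BD}, and starting the rays before the initial time comes from \cite{BB}. The overlap of a set with its short evolutions is exploited in \cite{BCav,CH2,CH}. Section \ref{S_face} is a continuous analogue of the Dulmage--Mendelsohn decomposition \cite{DM}, and the passage from a strict Hall inequality to connectedness appears in \cite{ASW}. What we use of these ideas is proved below.

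\subsection{Structure of the paper}

Section \ref{S_notation} recalls classical facts, and Section \ref{S_partitions} gives the criterion for regularity. Section \ref{S_potential} constructs the partition of a potential, and Section \ref{S_face} constructs the potential on a face. Section \ref{S_proof} contains the proofs of the two theorems and the counterexample. Measurability is checked in Appendix \ref{S_borel}.

\section{General notations and definitions}\label{S_notation}

We write $\overline E$ for the closure of $E$ and $\chi_E$ for its characteristic function. If $F$ is convex, $\ri F$ is its relative interior and $V(F)$ is the linear space parallel to $\aff F$. The space $\R^0$ is a point, and $\LL^0=\HH^0$ is the counting measure. Until Section \ref{Ss_unbounded}, the set $Z:=\supp\nu$ is compact.

\subsection{Faces}

A \emph{face} is the projection on $\R^d$ of a nonempty proper extremal face of $\epi c$. We use the following facts \cite[\S18]{Roc}. Faces are closed and convex, and $c$ is affine on each of them. A nonempty intersection of faces is a face, and a face strictly contained in another has smaller dimension. Each $v\in\R^d$ lies in the relative interior of exactly one face $F(v)$, which is the smallest face containing $v$.

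The letter $L$ will denote either $c$ or $\ind_O$, where $O$ is a face. If $L(v)<\infty$, then $L$ is finite and affine on $F(v)$. If moreover $v=(1-\tau)v_0+\tau v_1$ with $0<\tau<1$, then
\begin{equation}\label{E_face}
L(v)=(1-\tau)L(v_0)+\tau L(v_1)\quad\Longrightarrow\quad F(v_0)\cup F(v_1)\subset F(v).
\end{equation}
For $L=c$ this is extremality. The case $L=\ind_O$ follows because $c$ is affine on $O$.

\subsection{Transference plans}

We need two classical results on \eqref{E_problem}, valid for arbitrary supports. First, a normalized restriction of an optimal plan is optimal between its own marginals \cite[Theorem 4.6]{Vil}. Second, all optimal plans are concentrated on one set $\Gamma_0$, whose first projection $X_0$ carries a function $\phi:X_0\to\R$ with
\begin{equation}\label{E_rockafellar}
\phi(x')-c(y-x')\le\phi(x)-c(y-x)\qquad\text{for all }(x,y)\in\Gamma_0,\ x'\in X_0;
\end{equation}
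see \cite[Section 2]{GM} or \cite[Theorem 5.10]{Vil}.

We abbreviate $\Pi(\mu,\{\unu_\fa\})$ to $\Pi_f$. A plan $\pi\in\Pi(\mu,\nu)$ belongs to $\Pi_f$ exactly when $(f(x),y)$ has the same law under $\pi$ and under $\upi$. Hence $\Pi_{f'}\subset\Pi_f$ if $f$ is a Borel function of $f'$.

\section{Directed locally affine partitions}\label{S_partitions}

\begin{definition}
A \emph{directed partition} is a Borel partition $\{S_\fa\}$ with a Borel family of faces $O_\fa$, such that each $S_\fa$ lies in a translate $A_\fa$ of $\aff O_\fa$. We put $h(\fa)=\dim O_\fa$. The partition is \emph{locally affine} if each $S_\fa$ is open in $A_\fa$. It is \emph{thick} if for every Borel set $E$ with $\LL^d(E)>0$ there is $\fa$ with $\HH^{h(\fa)}(E\cap S_\fa)>0$.
\end{definition}

\begin{lemma}\label{L_thick}
A thick directed partition covers $\LL^d$-almost all of $\R^d$. For every probability measure $\rho\ll\LL^d$, almost every conditional measure satisfies $\rho_\fa\ll\HH^{h(\fa)}\llcorner S_\fa$.
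\end{lemma}

\begin{proof}
The complement of $\bigcup_\fa S_\fa$ meets no $S_\fa$, so it is null. After setting $\rho_\fa=0$ on a null set of labels, every $\rho_\fa$ is concentrated on $S_\fa$. Consider the Borel set
\[
E=\Big\{x:\ \limsup_{k\to\infty}k^{h(f(x))}\rho_{f(x)}\big(B(x,1/k)\big)=\infty\Big\}.
\]
By differentiation of measures in $A_\fa$ \cite[Theorems 7.14 and 7.15]{Rud}, the set $E\cap S_\fa$ is $\HH^{h(\fa)}$-null and carries the singular part of $\rho_\fa$. Thickness gives $\LL^d(E)=0$. Hence $\rho_\fa(E)=0$ for almost every $\fa$.
\end{proof}

\section{Construction of the partition of a potential}\label{S_potential}

A \emph{potential} is a lower semicontinuous function $g:\R^d\to(-\infty,+\infty]$ equal to $+\infty$ outside $Z$. In this section we fix a potential $g$ and a cost $L$ as in Section \ref{S_notation}.

\subsection{Optimal rays and regular points}

For points $p=(t,x)$ and $q=(s,y)$ with $t<s\le1$, set
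\[
v(p,q)=\frac{y-x}{s-t},\qquad F(p,q)=F(v(p,q)),\qquad\Lambda(p,q)=(s-t)L(v(p,q)).
\]
The use of these symbols always implies $t<s$. Since $v(p,r)$ is a strict convex combination of $v(p,q)$ and $v(q,r)$, convexity gives $\Lambda(p,r)\le\Lambda(p,q)+\Lambda(q,r)$. Define
\[
u(1,y)=g(y),\qquad u(p)=\min_y\big\{\Lambda(p,(1,y))+g(y)\big\}\quad\text{for }-\infty<t<1.
\]
Then $u(p)\le\Lambda(p,q)+u(q)$. If equality holds and $u(p)<\infty$, we write $p\to q$ and speak of a \emph{ray} with face $F(p,q)$.

\begin{lemma}\label{L_rays}
\textup{(a)} If $p\to q\to r$, then $p\to r$ and $F(p,q)\cup F(q,r)\subset F(p,r)$.

\textup{(b)} If $p\to r$ and $v(p,q),v(q,r)\in F(p,r)$, then $p\to q\to r$.
\end{lemma}

\begin{proof}
In (a) we have $u(p)=\Lambda(p,q)+\Lambda(q,r)+u(r)\ge\Lambda(p,r)+u(r)\ge u(p)$. So equality holds, and \eqref{E_face} applies. In (b), since $L$ is affine on $F(p,r)$,
\[
u(p)\le\Lambda(p,q)+u(q)\le\Lambda(p,q)+\Lambda(q,r)+u(r)=\Lambda(p,r)+u(r)=u(p).\qedhere
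\]
\end{proof}

\begin{definition}
Let $p=(t,x)$ with $t<1$ and $u(p)<\infty$. Its \emph{rank} is
\[
\rk p=\max\{\dim F(p,r):p\to r\}.
\]
A ray $p\to q$ is \emph{full} if $\dim F(p,q)=\rk p$. It is \emph{inner}, written $p\inn q$, if it is full, ends before time $1$, and $\rk q=\rk p$. A point $q$ is \emph{regular} if $p\inn q$ for some $p$.
\end{definition}

By Lemma \ref{L_rays}(a), the rank does not increase along rays, and from every $p$ as above there is a full ray ending at time $1$.

\begin{lemma}\label{L_inner}
The following properties hold.
\begin{enumerate}
\item[(a)] If $p\to r$ is full and $v(p,q),v(q,r)\in\ri F(p,r)$, then $p\inn q$, and $q\to r$ is a full ray.
\item[(b)] If $p\inn q\to r$, then $F(q,r)\subset F(p,q)=F(p,r)$. In particular, all inner rays ending at a regular point $q$ and all full rays starting from it have the same face, which we denote by $O(q)$.
\item[(c)] If $q$ is regular, $p\to q$ and $\rk p=\rk q$, then $v(p,q)\in O(q)$.
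\item[(d)] If $p\inn q$, then $p\inn q'$ and $O(q')=O(q)$ for all $q'$ near $q$ such that $v(p,q')\in\aff O(q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma \ref{L_rays}(b), $p\to q\to r$. Both rays have the face $F=F(p,r)$, so $\dim F\le\rk q\le\rk p=\dim F$.

(b) The face $F(p,r)$ contains $F(p,q)$ and $F(q,r)$, and it equals $F(p,q)$ because $p\to q$ is full.

(c) Take a full ray $q\to r$. The face $F(p,r)$ contains $v(p,q)$ and $O(q)$, and its dimension is at most $\rk p=\dim O(q)$. So it equals $O(q)$.

(d) Take a full ray $q\to r$. By (b), $p\to r$ is full with face $O(q)$. As $v(p,q')$ and $v(p,r)$ lie in $\aff O(q)$, so does $v(q',r)$. By continuity, $v(p,q')$ and $v(q',r)$ lie in $\ri O(q)$ for $q'$ near $q$. Now apply (a).
\end{proof}

By (b), the relation $\inn$ is transitive. By (a), if $p\inn q$ and $z$ lies in the open segment between $p$ and $q$, then $p\inn z\inn q$.

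We call $x\in\R^d$ regular if $(0,x)$ is regular, and we write $O(x)$ and $u(x)$ for $O(0,x)$ and $u(0,x)$. By (b), for regular $x$,
\begin{equation}\label{E_direction}
(0,x)\to(1,y)\quad\Longrightarrow\quad y-x\in O(x).
\end{equation}
In particular $x\in Z-O(x)$. The \emph{leaf} of a regular point $x$ is
\[
\big\{x'\in x+V(O(x)):\ x'\text{ is regular and }O(x')=O(x)\big\}.
\]
By (d) and Lemma \ref{L_borel_rays}, the leaves form a directed locally affine partition, with labels $\big(O(x),x+V(O(x))\big)$. If $L=\ind_O$, then $u$ is constant along rays, so by (d) it is locally constant on each leaf.

\subsection{The area estimate}

\begin{lemma}\label{L_area}
Let $\ell:\R^k\to[0,\infty]$ be convex and lower semicontinuous, and let $K\subset\R^k$ be compact. Let $T:K\to\R^k$ and $\gamma:K\to\R$ be continuous, with
\begin{equation}\label{E_strict}
\ell(T(x)-x)+\gamma(x)<\ell(T(x')-x)+\gamma(x')\qquad\text{for all }x\ne x'\text{ in }K.
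\end{equation}
For $0<\tau<1$, the map $\Phi(x)=(1-\tau)x+\tau T(x)$ satisfies $\LL^k(\Phi(K))\ge(1-\tau)^k\LL^k(K)$.
\end{lemma}

\begin{proof}
We may assume that $K$ has more than one point, so the left side of \eqref{E_strict} is finite. The functions $\ell_N(v)=\inf_w\{\ell(w)+N|v-w|\}$ are convex and $N$-Lipschitz, and they increase to $\ell$. Given $N\in\N$, choose a finite list of points $x_i\in K$ such that
\[
\min_i\big\{N|T(x_i)-T(x)|+|\gamma(x_i)-\gamma(x)|\big\}\le1/N\qquad\text{for all }x\in K.
\]
Let $s_N(x)$ be the first $x_i$ minimizing $\ell_N(T(x_i)-x)+\gamma(x_i)$. For $M\le N$,
\[
\ell_M\big(T(s_N(x))-x\big)+\gamma(s_N(x))\le\ell(T(x)-x)+\gamma(x)+1/N.
\]
Letting $N\to\infty$ and then $M\to\infty$, we see from \eqref{E_strict} that $x$ is the only cluster point of $s_N(x)$. So $\Phi_N(x):=(1-\tau)x+\tau T(s_N(x))$ converges to $\Phi(x)$.

The map $\Phi_N$ is a homothety of ratio $1-\tau$ on each Borel set $\{s_N=x_i\}$. We claim that these sets have disjoint images. Suppose that $\Phi_N(x)=\Phi_N(x')$, with $s_N(x)=x_i$, $s_N(x')=x_j$ and $i<j$. Put $v=T(x_i)-x$ and $v'=T(x_j)-x'$, so that $x'-x=\tau(v-v')$. The definition of $s_N$ gives
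\begin{align*}
\ell_N(v)+\gamma(x_i)&\le\ell_N\big(\tau v+(1-\tau)v'\big)+\gamma(x_j),\\
\ell_N(v')+\gamma(x_j)&<\ell_N\big((1-\tau)v+\tau v'\big)+\gamma(x_i).
\end{align*}
The sum of these inequalities contradicts convexity, and the claim follows. For every open $U\supset\Phi(K)$, Fatou's lemma now yields
\[
\LL^k(K)\le\liminf_N\LL^k(\Phi_N^{-1}(U))\le(1-\tau)^{-k}\LL^k(U).\qedhere
\]
\end{proof}

\subsection{Regularity of the partition}

\begin{proposition}\label{P_thick}
Let $A$ be a translate of $\aff\{L<\infty\}$, and let $n=\dim A$. If $K\subset\{x\in A:u(x)<\infty\}$ is Borel and $\HH^n(K)>0$, then $\HH^{\dim S}(K\cap S)>0$ for some leaf $S$. In particular, $\HH^n$-almost every $x\in A$ with $u(x)<\infty$ is regular.
\end{proposition}

\begin{proof}
Take $x_0\in A$ and $v_0$ with $L(v_0)<\infty$. The change of variables $(t,x)\mapsto(t,x-x_0-tv_0)$ translates all velocities and faces by $-v_0$. So we may assume that $L(0)<\infty$ and $A=\R^n$. Rays that meet $\R\times\R^n$ stay in it, and we work in this space.

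Suppose that $\HH^{\dim S}(K\cap S)=0$ for every leaf $S$. We may take $K$ compact. Fix an open ball $B$ containing $K$ and $Z$. For $\varepsilon>0$ put
\[
\theta=\tfrac12+\varepsilon,\qquad\tau=\varepsilon/\theta,\qquad p_x=(-\varepsilon,x).
\]

\emph{Step 1: a family of inner rays.} For $x\in K$ we have $u(p_x)\le\varepsilon L(0)+u(x)<\infty$. Choose in a Borel way a full ray from $p_x$ to time $1$ (Lemma \ref{L_borel_rays}), and call its face $F_x$. At least one of the $2^n$ coordinate projections of $\R^n$ is bijective on $\aff F_x$. Hence there are a coordinate projection $P:\R^n\to\R^h$ and a Borel set $E\subset K$, with $\LL^n(E)\ge2^{-n}\LL^n(K)$, such that $P:\aff F_x\to\R^h$ is bijective for all $x\in E$. In particular $\rk p_x=h$ on $E$.

For $x\in E$ and $w\in\R^h$, let $T_w(x)$ be the point of $x+\theta\aff F_x$ with $PT_w(x)=w$. Set
\begin{gather*}
q_w(x)=\big(\tfrac12,T_w(x)\big),\qquad\Phi_w(x)=(1-\tau)x+\tau T_w(x),\\
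U_x=\big\{w:\ T_w(x)\in B,\text{ and }p_x\inn q_w(x)\text{ with face }F_x\big\}.
\end{gather*}
These maps and the condition $w\in U_x$ are Borel in $(x,w)$. The set $U_x$ is nonempty by Lemma \ref{L_inner}(a), applied to the chosen ray, and it is open by Lemma \ref{L_inner}(d). For $w\in U_x$,
\begin{equation}\label{E_through}
p_x\inn(0,\Phi_w(x))\inn q_w(x),\qquad O(\Phi_w(x))=F_x.
\end{equation}

\emph{Step 2: generic endpoints.} For fixed $x$, the injective affine map $w\mapsto\Phi_w(x)$ sends $U_x$ into a single leaf of dimension $h$. So $\Phi_w(x)\notin K$ for $\LL^h$-almost every $w\in U_x$. By Fubini's theorem there is a dense sequence $(w_j)$ in $\R^h$ such that, after removing a null set from $E$,
\[
x\in E,\ w_j\in U_x\quad\Longrightarrow\quad\Phi_{w_j}(x)\notin K.
\]
Let $E_j$ be the set of $x\in E$ for which $j$ is the first index with $w_j\in U_x$. These sets partition $E$, and
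\begin{equation}\label{E_shell}
\Phi_{w_j}(E_j)\subset\big\{0<\dist(\cdot,K)\le\tau\diam B\big\}.
\end{equation}

\emph{Step 3: the sets $\Phi_{w_j}(E_j)$ are disjoint.} Suppose that $x\in E_i$, $x'\in E_j$, $i<j$, and $\Phi_{w_i}(x)=\Phi_{w_j}(x')$. By \eqref{E_through} and transitivity, $F_x=F_{x'}$ and $p_{x'}\inn q_{w_i}(x)$ with this face. Hence $T_{w_i}(x')=T_{w_i}(x)$ and $w_i\in U_{x'}$. This contradicts the minimality of $j$.

\emph{Step 4: their volume.} Fix $j$ and write $w=w_j$. By Lusin's theorem, $T_w$ and $u\circ q_w$ are continuous on a compact set $K_j\subset E_j$ with $\LL^n(K_j)\ge\frac12\LL^n(E_j)$. We claim that for distinct points $x,x'$ of a slice $K_j\cap P^{-1}(\xi)$,
\[
\Lambda(p_x,q_w(x))+u(q_w(x))=u(p_x)<\Lambda(p_x,q_w(x'))+u(q_w(x')).
\]
Otherwise $p_x\to q_w(x')$. Both points have rank $h$, so $v(p_x,q_w(x'))\in F_{x'}$ by Lemma \ref{L_inner}(c). Also $v(p_{x'},q_w(x'))\in F_{x'}$. These two velocities are distinct and have the same image under $P$, which is impossible.

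Thus Lemma \ref{L_area} applies to each slice, in the remaining $n-h$ coordinates, with $\ell(\cdot)=\theta L\big((w-\xi,\cdot)/\theta\big)$ and $\gamma=u\circ q_w$. The map $\Phi_w$ sends the slice over $\xi$ into $P^{-1}((1-\tau)\xi+\tau w)$. Integrating in $\xi$, we get
\[
\LL^n(\Phi_w(K_j))\ge(1-\tau)^h(1-\tau)^{n-h}\LL^n(K_j).
\]

Summing over $j$, and using Step 3 and \eqref{E_shell}, we conclude that
\[
\LL^n\big(\{0<\dist(\cdot,K)\le\tau\diam B\}\big)\ge2^{-n-1}(1-\tau)^n\LL^n(K).
\]
Since $K$ is compact, the left side tends to $0$ as $\varepsilon\to0$. So $\LL^n(K)=0$, a contradiction.
\end{proof}

\section{Analysis of the transport problem on a face}\label{S_face}

Fix a face $O$ of dimension $h$ and a translate $A$ of $\aff O$, and put $Z'=Z\cap(A+O)$. A plan is \emph{admissible} if it is concentrated on $\{y-x\in O\}$. In this section $\sigma$ is an admissible plan on $A\times Z'$, with marginals $\alpha\ll\HH^h\llcorner A$ and $\beta$.

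\subsection{Tight sets and chains}

For $Y\subset Z'$ put $Y^-=Y-\ri O$. This set is open in $A$, and $(\overline Y)^-=Y^-$. If $x\in y-O$ with $y\in\overline Y$, then the convex set $y-\ri O\subset Y^-$ has positive density at $x$ in $A$. By the Lebesgue density theorem, $(\overline Y-O)\setminus Y^-$ is therefore $\HH^h$-null. Since $\sigma$ is admissible, every Borel set $Y\subset Z'$ satisfies
\begin{equation}\label{E_hall}
\beta(Y)\le\beta(\overline Y)\le\alpha(\overline Y-O)=\alpha(Y^-).
\end{equation}

\begin{definition}
A Borel set $Y\subset Z'$ is \emph{tight} if $\beta(Y)=\alpha(Y^-)$. The plan $\sigma$ is \emph{indecomposable} if every tight set has $\beta$-measure $0$ or $1$.
\end{definition}

A \emph{chain} in a set $\Gamma$ is a sequence $(x_0,y_0),\dots,(x_k,y_k)\in\Gamma$, $k\ge0$, with $y_i-x_{i+1}\in\ri O$ for $i<k$. It \emph{reaches} $x'$ if $y_k-x'\in\ri O$. Let $R(\Gamma,B)$ be the closure of the set of last points $y_k$ of the chains with $x_0\in B$. For $\Gamma\subset A\times Z'$, the set of points reached by these chains is $R(\Gamma,B)^-$.

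\begin{lemma}\label{L_tight}
Let $\pi\in\Pi(\alpha,\beta)$, let $\Gamma\subset A\times Z'$ be a carriage of $\pi$, and let $Y\subset Z'$ be Borel.
\begin{enumerate}
\item[(a)] If $y\in Y$ for $\pi$-almost every $(x,y)$ with $x\in Y^-$, then $Y$ is tight. In particular, every set $R(\Gamma,B)$ is tight.
\item[(b)] If $Y$ is tight, then $\beta(\overline Y\setminus Y)=0$. If moreover $\pi$ is admissible, then $y\in Y$ for $\pi$-almost every $(x,y)$ with $x\in\overline Y-O$.
\item[(c)] If $\sigma$ is indecomposable, then for $\alpha$-almost every $x$ the chains in $\Gamma$ with $x_0=x$ reach $\alpha$-almost every point.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The hypothesis gives $\alpha(Y^-)\le\beta(Y)$. It holds for $R(\Gamma,B)$, because a chain reaching $x$ can be extended by any $(x,y)\in\Gamma$.

(b) Equality holds throughout \eqref{E_hall}. For admissible $\pi$, the event $\{y\in Y\}$ is almost surely contained in $\{x\in\overline Y-O\}$, and the two have the same measure.

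(c) Let $W=\{y\in Z':\alpha(y-\ri O)=0\}$. The set $W^-$ is a union of relatively open $\alpha$-null sets, so it is null, and $\beta(\overline W)=0$ by \eqref{E_hall}. Thus for $\alpha$-almost every $x$ there is $(x,y)\in\Gamma$ with $y\notin W$. The tight set $R=R(\Gamma,\{x\})$ then has $\alpha(R^-)>0$, and hence $\alpha(R^-)=1$.
\end{proof}

\subsection{Construction of the potential}

Let $(B_n)_{n\ge1}$ list the open balls of $\R^d$ with rational center and radius. Define
\begin{equation}\label{E_g}
Y_n=R(\supp\sigma,B_n),\qquad g=\ind_Z-\sum_{n\ge1}3^{-n}\chi_{Y_n}.
\end{equation}
The sets $Y_n$ are closed and tight, and $g$ is a potential. For $y\in Z$, the value $g(y)$ determines which of the $Y_n$ contain $y$. Moreover,
\begin{equation}\label{E_minimal}
Y\text{ tight},\quad B_n\cap A\subset Y^-\quad\Longrightarrow\quad Y_n\subset\overline Y.
\end{equation}
Indeed, $Y^-\times(Z'\setminus\overline Y)$ is open in $A\times Z'$ and $\sigma$-null by Lemma \ref{L_tight}(b), so it misses $\supp\sigma$. Along a chain in $\supp\sigma$, therefore, $x_i\in Y^-$ implies $y_i\in\overline Y$, which implies $x_{i+1}\in Y^-$.

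Apply Section \ref{S_potential} to this $g$ and to $L=\ind_O$, so that $u(x)=\min_{x+O}g$. This function is finite on $Z-O$. By Proposition \ref{P_thick}, $\alpha$-almost every point is regular. Put
\[
S^\lambda=\{x\in A:\ x\text{ is regular},\ O(x)=O,\ u(x)=\lambda\}.
\]

\begin{proposition}\label{P_refine}
\textup{(a)} If $\pi\in\Pi(\alpha,\beta)$ is admissible, then $g(y)=u(x)$ and $y-x\in O(x)$ for $\pi$-almost every $(x,y)$.

\textup{(b)} If $\alpha(S^\lambda)>0$, then the normalized restriction $\sigma^\lambda$ of $\sigma$ to $S^\lambda\times Z'$ is indecomposable.
\end{proposition}

\begin{proof}
(a) By Lemma \ref{L_tight}(b), for almost every $(x,y)$ the point $y$ lies in each $Y_n$ that meets $x+O$. So $y$ minimizes $g$ on $x+O$, and \eqref{E_direction} applies.

(b) Let $\alpha^\lambda,\beta^\lambda$ be the marginals of $\sigma^\lambda$, and let $Y$ be tight for $\sigma^\lambda$ with $\beta^\lambda(Y)>0$. By (a), $\beta^\lambda$ is concentrated on $\{g=\lambda\}$. Removing a null set from a tight set leaves it tight, so we may assume $Y\subset\{g=\lambda\}$.

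We first show that $W=Y\cup\{y\in Z':g(y)<\lambda\}$ is tight for $\sigma$. For $\sigma$-almost every $(x,y)$ with $x\in W^-$ we can argue as follows. Choose $y'\in W$ with $y'-x\in\ri O$. Then
\[
g(y)=u(x)\le g(y')\le\lambda.
\]
If $g(y)<\lambda$, then $y\in W$. Otherwise $y'\in Y$, and $(0,x)\to(1,y')$ is a ray with face $O$. By \eqref{E_direction} we get $O(x)=O$, so $x\in S^\lambda\cap Y^-$. Then $y\in Y$ by Lemma \ref{L_tight}(b) for $\sigma^\lambda$. In both cases $y\in W$, and Lemma \ref{L_tight}(a) shows that $W$ is tight.

Since $\alpha^\lambda(Y^-)>0$, there is $n$ with $B_n\cap A\subset Y^-$ and $\alpha^\lambda(B_n)>0$. Chains consisting of one pair show that $\beta^\lambda(Y_n)>0$. So $Y_n$ meets $\{g=\lambda\}$, and therefore contains it. By \eqref{E_minimal},
\[
\{g=\lambda\}\subset Y_n\subset\overline W.
\]
Finally $\beta(\overline W\setminus W)=0$ and $\beta^\lambda\ll\beta$, so $\beta^\lambda(Y)=\beta^\lambda(W)=1$.
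\end{proof}

\section{Proof of Theorem \ref{T_main}}\label{S_proof}

Call a directed locally affine partition \emph{adapted} if it is thick, $S_\fa\subset Z-O_\fa$ for all $\fa$, and every optimal $\pi\in\Pi_f$ satisfies
\begin{equation}\label{E_adapted}
y-x\in O_{f(x)}\qquad\text{for $\pi$-almost every }(x,y).
\end{equation}
For such a partition, Lemma \ref{L_thick} shows that the hypotheses of Section \ref{S_face} hold for $m$-almost every $\fa$, with $(O,A,\sigma)=(O_\fa,A_\fa,\upi_\fa)$.

\emph{Step 1: the first partition.} With $\phi$ as in \eqref{E_rockafellar}, take $L=c$ and
\[
g(y)=\ind_Z(y)+\sup_{x'\in X_0}\{\phi(x')-c(y-x')\}.
\]
If $(x,y)\in\Gamma_0$ and $y\in Z$, then $c(y-x)+g(y)=\phi(x)\le c(y'-x)+g(y')$ for all $y'$. That is, $(0,x)\to(1,y)$. In particular $g$ is finite somewhere, so $u(x)<\infty$ for all $x$. By Proposition \ref{P_thick} and \eqref{E_direction}, the leaves form an adapted partition.

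\emph{Step 2: refinement.} Let $f$ define an adapted partition, and fix $h\ge1$. Choose a Borel set $\mathfrak B$ of labels of dimension $h$ for which the hypotheses of Section \ref{S_face} hold, containing $m$-almost all labels of that dimension. For $\fa\in\mathfrak B$, consider the cost $\ind_{O_\fa}$ and the potential \eqref{E_g} built from $\upi_\fa$. Replace $S_\fa$ by the set of its regular points, and divide this set according to the label
\[
f'(x)=\big(\fa,\ O(x),\ x+V(O(x)),\ u(x)\big),
\]
with new face $O(x)$. Keep the other sets, labels and faces unchanged. The map $f'$ is Borel by Lemmas \ref{L_borel_rays} and \ref{L_borel_g}.

We check that the new partition is adapted. Each new set is the intersection of $S_\fa$, a leaf contained in $A_\fa$, and a level set of $u$. Since $u$ is locally constant on leaves, the new sets are locally affine, and each leaf contains only countably many of them. If $\LL^d(E)>0$, then $\HH^{h(\fa)}(E\cap S_\fa)>0$ for some $\fa$. If this $\fa$ lies in $\mathfrak B$, Proposition \ref{P_thick} applies to $E\cap S_\fa$, because $S_\fa\subset Z-O_\fa$. This proves thickness. The inclusion $x\in Z-O(x)$ holds at every regular point. Finally, an optimal $\pi\in\Pi_{f'}$ belongs to $\Pi_f$. So almost every $\pi_\fa$ is an admissible plan in $\Pi(\mu_\fa,\unu_\fa)$, and Proposition \ref{P_refine}(a) gives \eqref{E_adapted} for $f'$.

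The new sets of dimension $h$ inside $S_\fa$ are the countably many nonempty sets $S_\fa\cap S^\lambda$. Disintegrate $\upi$ first by $f$ and then by $f'$. Up to a null set of new labels, such a set has positive $\mu_\fa$-measure, and its conditional plan is the normalized restriction of $\upi_\fa$. This plan is indecomposable by Proposition \ref{P_refine}(b).

We perform this step for $h=d,d-1,\dots,1$. No step changes the sets of larger dimension, and in dimension $0$ the conditional plans are Dirac masses. We obtain an adapted partition, again denoted by $f$, for which $m$-almost every $\upi_\fa$ is indecomposable.

\emph{Step 3: Points (1)--(5).} Points (1) and (2) hold by construction, and (3) and (4) follow from Lemma \ref{L_thick}. The condition in (5) is \eqref{E_adapted}, so it is necessary for optimality. Conversely, let $\pi\in\Pi_f$ satisfy \eqref{E_adapted}. Write $c(v)=\kappa_\fa+b_\fa\cdot v$ on $O_\fa$. Since $y$ is bounded, for almost every $\fa$ we have
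\[
\int c(y-x)\,d\pi_\fa=\int(\kappa_\fa-b_\fa\cdot x)\,d\mu_\fa+\int b_\fa\cdot y\,d\unu_\fa=\int c(y-x)\,d\upi_\fa.
\]
Hence $\pi$ is optimal.

\emph{Step 4: Point (6).} Let $\Gamma$ be a carriage of $\pi\in\Pi_f$. By shrinking it we may take it Borel. Write $x\sim x'$ if $x$ and $x'$ lie in the same $S_\fa$, and each is reached from the other by a chain in $\Gamma\cap(S_\fa\times\R^d)$ for the face $O_\fa$. This relation is symmetric and transitive. It is analytic, hence universally measurable. By Lemma \ref{L_tight}(c) and Fubini's theorem, it has full measure for $\int\mu_\fa\otimes\mu_\fa\,m(d\fa)$. Therefore the complement $N$ of
\[
G=\big\{x:\ x\sim x'\text{ for $\mu_{f(x)}$-almost every }x'\big\}
\]
is $\mu$-null. Any two points of $S_\fa\cap G$ are related to a common third point, and hence to each other. Joining the two chains gives a cycle through them. All points $x_i$ of this cycle are related to them, and so lie in $S_\fa\cap G$. \qed

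\subsection{The case of a second marginal with unbounded support}\label{Ss_unbounded}

\begin{proof}[Proof of Theorem \ref{T_general}]
Write $\upi=\int\delta_x\otimes\nu_x\,\mu(dx)$. We first show that $\nu_x$ has bounded support for $\mu$-almost every $x$. Apply Theorem \ref{T_main}(5) to the normalized restrictions of $\upi$ to $\{|y|\le k\}$, for large $k\in\N$. For almost every $x$ and all large $k$, the restriction of $\nu_x$ to $\{|y|\le k\}$ is nonzero and is concentrated on $x+F$ for some face $F$. The smallest such face increases with $k$, so it is eventually constant. It is bounded because $c$ is superlinear.

Sort the points $x$ by the least $k\in\N\cup\{\infty\}$ with $\nu_x(\{|y|\le k\})=1$, and merge the $\mu$-null classes into one of the others. This gives a Borel partition $\{E_k\}$ of $\R^d$ for which Theorem \ref{T_main} applies to the normalized restriction of $\upi$ to each $E_k\times\R^d$. Intersect the sets of the $k$-th decomposition with $E_k$, and add $k$ to their labels. Together these sets form a thick directed partition, so Lemma \ref{L_thick} applies. It gives (3) and (4). It also gives (1$'$) and hence (2), after we discard a Borel family of sets whose union is $\LL^d$-null.

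If $\pi\in\Pi_f$, then the restrictions of $\pi$ and $\upi$ to $E_k\times\R^d$ have the same conditional marginals. Since the restrictions of $\upi$ are optimal, $\pi$ is optimal exactly when all its restrictions are. Thus (5) and (6) follow from the same statements for each $k$.
\end{proof}

\begin{example}\label{Ex_counter}
We construct a superlinear convex cost on $\R^2$ and an optimal plan of finite cost, with $\mu\ll\LL^2$ compactly supported, for which no partition satisfies Points (1), (2), (3) and (5) of Theorem \ref{T_main}.

Let $C\subset[0,1]$ be a Cantor set of positive length, with gaps $(s_k-\delta_k,s_k+\delta_k)$, $k\ge1$. Put
\[
c_0(v)=(|v|^2-1)^+,\qquad c_k(v)=M_k\Big(v_1-R_k+\frac{|v_2|}{\delta_k}\Big),\qquad c=\sup_{k\ge0}c_k.
\]
The constants are chosen inductively, starting from $R_0=0$. First take $R_k$ so large that the bracket is negative for $|v|\le R_{k-1}+3$. Then take $M_k>0$ so large that $c_k\ge c_0,\dots,c_{k-1}$ on $\Delta_k=[R_k+1,R_k+2]\times[-1,1]$. The function $c$ is finite, convex, nonnegative and superlinear. It equals $c_k$ on $\Delta_k$ and $c_0$ on $\{|v|\le3\}$. The only face containing $0$ is the closed unit disc.

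Let $Q=(0,1)^2$ and $y_k=(R_k+2,s_k)$. For $x\in Q$ we have $y_k-x\in\Delta_k$, so
\[
c(y_k-x)-2M_k=M_k\Big(\frac{|x_2-s_k|}{\delta_k}-x_1\Big).
\]
This is negative exactly on the open triangle $D_k=\{x\in Q:|x_2-s_k|<\delta_kx_1\}$. The triangles are pairwise disjoint. They miss the set $H=Q\cap(\R\times C)$, and they accumulate at each of its points.

Let $\mu$ be a probability measure equivalent to $\LL^2\llcorner Q$ with $\sum_kM_k\mu(D_k)<\infty$. Put $T=y_k$ on $D_k$ and $T(x)=x$ elsewhere in $Q$, and let $\nu=T_\sharp\mu$. Define $g=0$ on $Q$ and $g(y_k)=-2M_k$. Then $g\in L^1(\nu)$, and $T(x)$ minimizes $c(y-x)+g(y)$ over $y\in Q\cup\{y_k:k\ge1\}$. So the plan $\upi$ induced by $T$ is optimal, and its cost is finite.

Suppose that (1), (2), (3) and (5) hold. Then $T(x)-x\in O_{f(x)}$ for $\mu$-almost every $x$. Since $\mu(H)>0$, some $S_\fa$ meets $H$ and has $0\in O_\fa$. Thus $O_\fa$ is the unit disc, and $S_\fa$ is open in $\R^2$. It follows that $\mu(S_\fa\cap D_k)>0$ for some $k$. But $|T(x)-x|>1$ on $D_k$, a contradiction.
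\end{example}

\appendix

\section{Borel regularity of the constructions}\label{S_borel}

We use the Arsenin--Kunugui theorem \cite[Theorem 18.18]{Kec}. It says that if $X$ is a standard Borel space, then a Borel subset of $X\times\R^d$ with $\sigma$-compact sections has a Borel projection on $X$ and admits a Borel selection. The closed subsets of $\R^d$ form a standard Borel space, whose $\sigma$-algebra is generated by the conditions $C\cap U\ne\emptyset$ with $U$ open \cite[Theorem 12.6]{Kec}. A family of closed sets $C_\fa$ is then Borel if and only if $\{(\fa,x):x\in C_\fa\}$ is Borel.

By \eqref{E_face} and the fact that $v\in\ri F(v)$,
\[
w\in F(v)\quad\Longleftrightarrow\quad(k+1)c(v)=c(w)+k\,c\Big(v+\frac{v-w}k\Big)\ \text{ for some integer }k\ge1.
\]
So $\{(v,w):w\in F(v)\}$ is $\sigma$-compact. Hence $F(v)$ and $V(F(v))=\bigcup_kk(F(v)-v)$ are Borel in $v$. Each set $\{v:\dim F(v)\ge h\}$ is also $\sigma$-compact, being the projection of the set of $(v,w_1,\dots,w_h)$ with $w_i\in F(v)$ and with the vectors $w_i-v$ linearly independent.

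\begin{lemma}\label{L_borel_rays}
In Section \ref{S_potential}, let $L$ and $g$ depend on a parameter $\fa$, with $L_\fa(v)$ and $g_\fa(y)$ jointly Borel. Then $u$, the rank, the relations $\to$ and $\inn$, the set of regular points and the face $O(q)$ are Borel, jointly with $\fa$. There is a Borel choice of a full ray $p\to r(p)$ ending at time $1$.
\end{lemma}

\begin{proof}
The set $\{(\fa,p,y):\Lambda(p,(1,y))+g(y)\le\lambda\}$ is Borel with compact sections in $y$. Projecting it, we see that $u$ is Borel, and hence so is $\to$. The set of $(\fa,p,y)$ with $p\to(1,y)$ and $\dim F(p,(1,y))\ge h$ is Borel with $\sigma$-compact sections. Its projection is $\{\rk\ge h\}$, and a selection over $\{\rk=h\}$ gives $r(p)$. So the rank and $\inn$ are Borel.

It remains to show that $q$ is regular if and only if $q_k:=q-(r(q)-q)/k$ satisfies $q_k\inn q$ for some $k$; in that case $O(q)=F(q,r(q))$. The condition is clearly sufficient. Conversely, let $p\inn q$. As in the proof of Lemma \ref{L_inner}(d), for large $k$ the velocities $v(q_k,r(q))=v(q,r(q))$ and $v(p,q_k)$ lie in $\ri O(q)$. By Lemma \ref{L_inner}(a), $q_k\to r(q)$ is a full ray. The same statement, applied to this ray, gives $q_k\inn q$.
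\end{proof}

\begin{lemma}\label{L_borel_g}
If $\sigma$ and $O$ in Section \ref{S_face} are Borel functions of $\fa$, then the potential \eqref{E_g} is jointly Borel in $(\fa,y)$.
\end{lemma}

\begin{proof}
The set $Y_n$ meets an open set $U$ if and only if, for some $k$, the conditions
\[
x_0\in B_n,\qquad F(y_i-x_{i+1})=O\ \ (0\le i<k),\qquad y_k\in U
\]
hold at a point of $(\supp\sigma)^{k+1}$. These conditions define a relatively open subset of $(A\times Z')^{k+1}$. So they hold at such a point exactly when they hold with positive $\sigma^{\otimes(k+1)}$-probability. This probability is a Borel function of $\fa$.
\end{proof}

\end{document}
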